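# Polynomial-Time Regret Against the Exact Optimum for Allocating Bounded Lists of Independent Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—In dynamic channel allocation, a controller gives disjoint lists of channels to $m$ users and learns from their probes. The offline problem is NP-hard, and a constant-factor oracle may lose $\Theta(m)$ reward in every round. We study how much polynomial running time must cost when regret is measured against the exact optimum. There are $n$ independent channels with $q$ states each, and every user has its own known menu of probing rules and rewards. The list length, the menu size and $q$ are bounded by constants. We give a learner that runs in time polynomial in $n,m,T$ and has regret $\tilde O(\sqrt{nmT}+n)+\omega T$. Here $\omega=(\log T)^{-\Omega(1)}$ for $q=2$, independently of the network size, $\omega=O(\log m)$ for $q=3$, and $\omega=O(m^{1-2/(q-1)})$ for $q\ge4$. We also prove lower bounds for worst-case menus with seven rules and lists of length three. Unless NP = RP, the bound for $q\ge4$ is optimal up to a constant, and $\omega$ cannot vanish for $q=3$. Under the randomized exponential time hypothesis, the bound for $q=2$ is optimal up to the exponent of $\log T$.

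## I. INTRODUCTION

Combinatorial bandit algorithms usually leave optimization to an offline oracle. When that problem is NP-hard, the learner is compared with an $\alpha$ fraction of the optimum [3], [4]. The remaining $1-\alpha$ fraction is not counted as regret, although it may be lost in every round and grows with the network.

Liu, Zuo, Xie, Joe-Wong and Lui [1] developed a variance-adaptive learner for coverage problems with general feedback. Dynamic channel allocation is the only one of their three applications for which they claim $\alpha=1$. Each user probes its list until it finds a free channel, and a greedy rule is stated to find the best lists.

The greedy rule is not exact. Section V gives an instance on which it loses $m/256$ per round even with known parameters. In fact, the NP-hardness argument of [2] already covers this objective. It therefore remains to determine how close an efficient learner can come to the best allocation.

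### A. Channel Allocation with General Rewards and Feedback

We answer this question in a model where each user follows a decision tree. The tree determines which channels are probed, when probing stops, and what reward is earned. Rewards may differ between users and need not be monotone or submodular. The restriction relative to [1] is that each list has bounded length. The total number $K$ of allocated channels is unrestricted.

The key property is independence. It makes expected rewards smooth in the channel distributions, which lie in a space of dimension $q-1$. This dimension governs the price of polynomial time.

### B. Our Contributions

Throughout, the list length, the menu size and $q$ are constants.

**(1) Model Formulation:** We define an allocation bandit that includes cascading feedback, probing costs and multi-rate channels.

**(2) Algorithm Design:** We construct oracles with additive guarantees. For two-state channels and any fixed $\eta>0$, the *total* reward of all users is within $\eta$ of the optimum, however many users there are. The oracles also optimize over confidence sets.

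**(3) Theoretical Analysis:** We bound the regret against the exact optimum. The main step shows that rounding costs only a squared transport distance in dimension $q-1$.

**(4) Lower Bounds:** One reduction gives lower bounds for every $q$. Unless NP = RP, a learner for all menus can have a per-round overhead that vanishes uniformly in the network size if and only if $q=2$.

## II. SYSTEM MODEL

There are $n$ channels, $m\ge2$ users and $T\ge2$ rounds. In each round, channel $i$ takes a state in $[q]$ with unknown distribution $\mu_i$, independently across channels and rounds. Put $d=q-1\ge1$. We identify a distribution with its first $d$ probabilities, which form a point of the simplex $\Delta\subset[0,1]^d$.

Each user has a known *menu* of at most $M$ *modes*. A mode consists of a length $\ell\le k$ and a decision tree. Each internal node probes one of the $\ell$ list positions not yet probed on its path, and branches on the state found. Each leaf carries a rational reward in $[0,1]$. Every user also has an idle mode, with length zero and reward zero.

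An action $S$ gives each user a mode and a list of that length. No channel appears twice in an action, and at most $K$ channels appear in total. The learner observes the states of the probed channels only.

Let $f_{j,o}(a_1,\dots,a_\ell)$ be the expected reward of user $j$ in mode $o$ when its channels have distributions $a_1,\dots,a_\ell$. This function is affine in each argument. Let $r(S;\mu)$ be the sum of these rewards over the users. The regret is

$$\mathrm{Reg}(T)=T\max_S r(S;\mu)-\mathbb E\sum_{t=1}^T r(S_t;\mu).$$

Hidden constants and degrees of polynomials may depend on $k,q,M$. A learner is *efficient* if its running time is polynomial in $n,m,T$ and the encoding length of the menus. It may be randomized.

## III. ALGORITHM DESIGN

Let $\iota=\lceil\ln(2qnmT)\rceil$, and let $\mathcal G$ be the set of distributions whose probabilities are multiples of $1/(nT)$. Algorithm 1 uses confidence sets in square-root coordinates. Like the intervals of [1], they are narrow where the variance is small.

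> **Algorithm 1: Optimistic allocation**
>
> For $t=1,\dots,T$:
> 1. Let $T_i$ be the larger of 1 and the number of past probes of channel $i$. Let $\hat\mu_i$ be its empirical distribution, chosen arbitrarily before the first probe.
> 2. Set $C_i=\{a\in\mathcal G:\ |\sqrt{a(s)}-\sqrt{\hat\mu_i(s)}|\le3\sqrt{\iota/T_i}\ \text{ for all }s\in[q]\}$.
> 3. Call the oracle to find $S_t$ and $\tilde\mu_i\in C_i$ that nearly maximize $r(S_t;\tilde\mu)$.
> 4. Play $S_t$ and record the probes.

The oracle receives finite nonempty sets $C_i\subset\Delta$ of rational points. Write OPT for the maximum of $r(S;\tilde\mu)$ over all actions and all $\tilde\mu_i\in C_i$. The oracle solves and rounds the following relaxation.

**Requests.** A *request* $g=(j,o,b)$ consists of a user, one of its modes, and a tuple $b=(b_1,\dots,b_\ell)$ of points of $\bigcup_iC_i$. There are polynomially many requests. With $f=f_{j,o}$ and $\beta=kd$, define

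$$\psi_g=f(b)+\frac{\|\nabla f(b)\|^2}{4\beta},\qquad u_p=b_p+\frac{\nabla_pf(b)}{2\beta}\quad(p\le\ell),\tag{1}$$

where $\nabla_p$ is the gradient in the $p$-th argument. The request has $\ell$ *ports*, located at $u_1,\dots,u_\ell$. We write $u_e$ for the location of port $e$. An *offer* is a channel $i$ together with a point $a\in C_i$.

**Bins.** In the *basic* oracle, all ports belong to one bin, and any offer may serve any port.

The *refined* oracle is for $q=2$ and has an integer parameter $R$. Cut $[-1,2)$ into half-open intervals of length $1/R$. A bin is a pair $(I,J)$ of these intervals, and the oracle tries every set of at most $6R$ bins. A request now also labels each port $e$ with a bin $(I,J)$ from this set such that $u_e\in J$. Only offers with $a\in I$ may serve that port.

**Objective.** For weights $x_g\ge0$, put

$$F(x)=\sum_g\psi_gx_g-\beta\min_\pi\sum_{(i,a),\,e}\pi(i,a,e)\,\|a-u_e\|^2.\tag{2}$$

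The plan $\pi\ge0$ must deliver $x_g$ to each port of $g$, and each channel may ship at most one unit in total. If no plan exists, $F(x)=-\infty$.

The basic oracle maximizes $F$ subject to two constraints. Each user's requests have total weight one, and the total weight of all ports is at most $K$. This is a linear program in $(x,\pi)$.

The refined oracle adds integrality constraints. The *type* of a request is its tuple of bins, so there are at most $N=(6R+1)^k$ types. Let $\varepsilon=(NR)^{-2}$. View each mode as a table of rewards indexed by $[2]^\ell$, and round the entries down to multiples of $\varepsilon$. Users with the same rounded menu form a *class*. A *group* consists of all requests with a given class and type. We require every group to have integer total weight. There are $R^{O(1)}$ groups, regardless of $n$ and $m$.

## IV. THEORETICAL ANALYSIS

### A. Main Result

**Theorem 1 (Regret).** *Fix $k,q,M$. With the oracles above, Algorithm 1 is efficient and satisfies*

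$$\mathrm{Reg}(T)=O\big(\iota\sqrt{nmT}+n\iota^2+\omega T\big),\qquad
\omega=\begin{cases}(\log T)^{-c},&q=2,\\ \log m,&q=3,\\ m^{1-2/(q-1)},&q\ge4,\end{cases}$$

*where $c>0$ depends only on $k$ and $M$.*

**Theorem 2 (Additive oracles).** *Fix $k,q,M$.*

*(a) A deterministic polynomial-time algorithm finds a solution whose value falls short of OPT by $O(1)$ if $q=2$, by $O(\log m)$ if $q=3$, and by $O(m^{1-2/(q-1)})$ if $q\ge4$.*

*(b) If $q=2$ and $\eta\in(0,1]$, a deterministic algorithm finds a solution of value at least $\mathrm{OPT}-\eta$. Its running time is $2^{O(\eta^{-C})}$ times a polynomial in the input length, where $C=C(k,M)$.*

**Theorem 3 (Lower bounds).** *Fix $k\ge3$, $M\ge7$ and $\delta>0$.*

*(a) For every $q\ge3$ there is $c_q>0$ such that, unless NP = RP, no efficient learner guarantees on all instances*

$$\mathrm{Reg}(T)\le \mathrm{poly}(n,m)\,T^{1-\delta}+c_q\,m^{1-2/(q-1)}\,T.$$

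*(b) For $q=2$, under the randomized exponential time hypothesis (ETH), no efficient learner guarantees on all instances*

$$\mathrm{Reg}(T)\le \mathrm{poly}(n,m)\,T^{1-\delta}+O\big(T/(\log T)^{1+\delta}\big).$$

### B. Analysis

The first lemma says that (2) describes the allocation problem exactly at integer points.

**Lemma 1 (Transport formulation).**

*(a) Let $x$ be a 0/1 vector with $F(x)>-\infty$. In polynomial time, one can give its selected requests disjoint lists, and choose points $\tilde\mu_i\in C_i$, so that their total expected reward is at least $F(x)$.*

*(b) The relaxation has a feasible 0/1 point with $F(x)\ge\mathrm{OPT}$. For the refined oracle, this holds for at least one set of bins.*

*Proof.* See Section VIII-B. ∎

To each bin $B$ attach a cube $Q_B$. It is $[-1,3)^d$ in the basic oracle, and the interval $I+J$ in the refined oracle. For measures of equal mass, let $W^2$ be the minimum cost of transporting one to the other under squared Euclidean distance.

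**Lemma 2 (Second-order sensitivity).** *Let $F(x)>-\infty$. In polynomial time, one can compute a vector $c$ and a finitely supported probability measure $\nu_e$ for each port $e$ of each request in the support of $x$, with the following properties. If $e$ is in bin $B$, then $\nu_e$ is supported in $Q_B$. Put $\nu_B(z)=\sum_{e\in B}z_{g(e)}\nu_e$, where $g(e)$ is the request containing $e$. Then*

$$F(z)\ge F(x)+c\cdot(z-x)-\frac\beta2\sum_BW^2\big(\nu_B(x),\nu_B(z)\big)\tag{3}$$

*for every $z\ge0$ that is supported within the support of $x$ and gives each bin the same total port weight as $x$.*

*Proof.* See Section VIII-C. ∎

Although a request involves up to $kd$ parameters and a user-specific reward, the measures in (3) live in dimension $d$.

**Rounding procedure.** Let $x$ solve the relaxation, and apply Lemma 2 once. The *level-$h$ cells* are obtained by cutting every $Q_B$ into $2^{dh}$ equal half-open cubes. Start from $x^{(H+1)}=x$. For $h=H,\dots,0$, let $x^{(h)}$ be a vertex maximizing $c\cdot z$ over vectors $z$ with entries in $[0,1]$ such that:

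1. $z$ agrees with $x^{(h+1)}$ wherever the latter is an integer;
2. $\nu_B(z)$ and $\nu_B(x)$ agree on every level-$h$ cell of every bin;
3. $z$ has the same *protected totals* as $x$.

The basic oracle takes $H=\lceil(\log_2m)/d\rceil$ and protects each user's total weight.

The refined oracle takes $h_0=\lceil\log_2N\rceil$ and $H=h_0+\lceil\log_2m\rceil$. It always protects each group's total weight, and it also protects each user's total weight while $h\ge h_0$.

**Lemma 3 (Rounding loss).** *Let $s_h$ be the number of fractional coordinates of $x^{(h)}$, let $J_h$ be the number of level-$h$ cells, and let $D$ be the diameter of the cubes $Q_B$. Then*

$$F(x)-F(x^{(0)})\le O\Big(D^2\Big[m4^{-H}+\sum_{h=1}^H4^{-h}s_h\Big]\Big).\tag{4}$$

*If only user totals or only group totals are protected at level $h$, then $s_h\le2J_h$. If both are protected, then $s_h\le(2N+2)J_h$.*

*Proof.* See Section VIII-D. ∎

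*Proof of Theorem 2(a).* For the basic oracle, $D=O(1)$ and $s_h\le2\cdot2^{dh}$. Hence (4) is

$$O\Big(m^{1-2/d}+\sum_{h=1}^H2^{(d-2)h}\Big).$$

This is $O(1)$ for $d=1$, $O(\log m)$ for $d=2$, and $O(m^{1-2/d})$ for $d\ge3$.

At most two coordinates of $x^{(0)}$ are fractional. Set them to zero and leave their user idle. This cannot increase the transport cost, and it lowers $F$ by $O(1)$ because $\psi_g\le5/4$ (Section VIII-B). The total port weight has not increased, so the budget $K$ is respected. Lemma 1 completes the proof. ∎

*Proof of Theorem 2(b).* Use the refined oracle, and consider the set of bins from Lemma 1(b). Now $D=2/R$ and $J_h\le6R2^h$, so (4) is

$$O\Big(R^{-2}\Big[1+\sum_{h<h_0}R2^{-h}+\sum_{h\ge h_0}NR2^{-h}\Big]\Big)=O(1/R).$$

At level 0, the cell equations only fix the weight of each bin, so the group totals imply them. The groups are disjoint and have integer totals. Thus $x^{(0)}$ is a 0/1 vector, and it has at most $K$ ports. Lemma 1(a) gives lists for its requests with total reward at least $\mathrm{OPT}-O(1/R)$.

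Some users may now own several selected requests, and others none. Let $V'$ be the set of users with a fractional request in $x^{(h_0)}$. Then

$$|V'|\le s_{h_0}\le(2N+2)\cdot6R\cdot2N\le48N^2R.$$

Every user outside $V'$ still owns exactly one selected request. Group totals were preserved, so each class has as many selected requests as users. We can therefore deal the selected requests of $V'$ to the users of $V'$, one each, within classes. Each recipient uses the corresponding mode of its own menu and loses at most $\varepsilon$. The total additional loss is at most $48N^2R\varepsilon=48/R$.

Take $R=\Theta(1/\eta)$ and return the best solution over all sets of bins. There are $2^{R^{O(1)}}$ such sets, and each relaxation has $R^{O(1)}$ integer variables. Fact 1 gives the running time. ∎

Theorem 1 is proved in Section VIII-E and Theorem 3 in Section VIII-F.

### C. Discussions

The term $\sqrt{nmT}$ cannot be improved beyond logarithms. For $k=1$, the model contains the problem of choosing $m$ of $n$ Bernoulli arms. Its regret is $\Omega(\sqrt{nmT})$ when $n$ is a sufficiently large multiple of $m$ and $T\ge n$ [10]. For $q\ge4$, $k\ge3$ and $M\ge7$, both main terms of Theorem 1 are therefore necessary unless NP = RP.

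The theorems concern guarantees that hold uniformly in $n$, $m$ and $T$. When $T$ is exponential in the network size, exhaustive search becomes polynomial in $T$.

Two gaps remain: the exponent of $\log T$ for $q=2$, and a factor $\log m$ for $q=3$. Our constant $C(k,M)$ grows exponentially with $k$. We make no claim that the refined oracle is practical, and we report no experiments.

## V. APPLICATIONS

TABLE I: Per-round overhead in Theorem 1, for lists of bounded length.

| Application | Feedback | Overhead |
|---|---|---|
| Channel allocation [1] | Cascading | $(\log T)^{-\Omega(1)}$ |
| Costly probing [2] | Cascading | $(\log T)^{-\Omega(1)}$ |
| Three-rate channels | Stopping rule | $O(\log m)$ |
| $q$-rate channels, $q\ge4$ | Stopping rule | $O(m^{1-2/(q-1)})$ |

### A. Dynamic Channel Allocation

Here $q=2$ and $\mu_i$ is the probability that channel $i$ is free. A list $S_j$ earns $1-\prod_{i\in S_j}(1-\mu_i)$ in expectation.

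To see that greedy allocation fails, let $m$ be even and $K=5m/2$. Take $m$ channels with availability $7/8$ and $3m/2$ channels with availability $3/4$. Greedy gives every user one channel of each kind, and then gives half of them a third. The expected number of unserved users is $5m/256$. Pairing the stronger channels and grouping the weaker ones in threes gives $4m/256$.

The cap on list length is harmless when $K=O(m)$ and availabilities are bounded away from 0 and 1. Put $\theta_i=-\ln(1-\mu_i)$, and call $\sum_{i\in S_j}\theta_i$ the load of user $j$. In an uncapped optimum, removing one channel from a list leaves at most the minimum load, since otherwise moving that channel would help. Every optimal list therefore has length at most $1+K\theta_{\max}/(m\theta_{\min})$.

The usual polynomial regret rates are unattainable even for this particular reward.

**Proposition 1.** *For this reward with $k=3$, no efficient learner has regret $\mathrm{poly}(n,m)T^{1-\delta}$ for a fixed $\delta>0$, unless NP = RP.*

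*Proof.* See Section VIII-F. ∎

### B. Allocation with Probing Costs

In [2], a user earns $1-\ell\tau$ if its first free channel is in position $\ell$. That work assumes $n\tau<1$ and measures regret against greedy policies. Theorem 1 competes with the best allocation whose lists have a fixed maximum length $k\le1/\tau$. For constant $\tau$, the choice $k=\lfloor1/\tau\rfloor$ loses nothing, because later probes earn no positive reward.

### C. Multi-Rate Channels

A channel may have $q$ quality levels, which different users convert into different rates. A mode specifies a stopping threshold for each list position, so the menus have bounded size. Theorem 1 then learns the lists and the thresholds together. Theorem 3 concerns worst-case menus, and we do not claim it for threshold rules specifically.

## VI. RELATED WORK

Oracle-based combinatorial bandits and triggered feedback were developed in [3], [4]. Variance-adaptive bounds appear in [1], [5], [6], and learning for monotone stochastic optimization is studied in [7], [8]. These results inherit the approximation factor of their oracle. Our statistical argument adapts the total-variance method of [9]. A different channel allocation problem is shown to be NP-hard through 3-PARTITION in [11].

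The closest offline work concerns load balancing, since the objective of Section V-A is a convex function of the loads. Classical schemes give multiplicative guarantees [12]. For $\ell_p$ objectives on identical machines, Chen, Tao and Verschae [13] exploit the fact that rounding errors enter at second order. They obtain a fully polynomial scheme when $m=\Omega(\epsilon^{-1}\log^2\epsilon^{-1})$, which corresponds to polylogarithmic additive error after normalization. Theorem 2(b) requires bounded lists, but it gives any constant additive error and allows user-specific rewards that are not functions of a load.

Additive schemes for makespan use integer counts of items from coarse size classes [14], [15], as our refined oracle does. For bin packing, whose objective is not smooth, every constant additive error is NP-hard to achieve, even with at most five items per bin [16].

Our rounding uses several classical ideas. Repeated coarsening of a linear program comes from Karmarkar and Karp [17]. Bounding the number of fractional agents is the Shapley–Folkman argument [18]. The coordinate $a+u$ in Lemma 2 is Minty's parametrization of a monotone relation [19]. Dyadic transport bounds, and the critical role of dimension two, are familiar from random matching [20], [21].

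## VII. CONCLUSION

For independent channels with bounded lists and menus, polynomial time need not cost a constant fraction of the reward. The per-round price vanishes for two states. Unless NP = RP, its worst case lies between a constant and $O(\log m)$ for three states, and is $\Theta(m^{1-2/(q-1)})$ beyond that. It would be interesting to close the two remaining gaps and to allow long lists with succinctly described rewards.

## VIII. APPENDIX

### A. Facts and Definitions

**Fact 1** ([22]). A mixed-integer linear program with $p$ integer variables can be solved in time $2^{\mathrm{poly}(p)}$ times a polynomial in its encoding length.

**Fact 2.** If $\hat p$ is the mean of $s$ independent Bernoulli$(p)$ variables, then $\Pr[|\sqrt{\hat p}-\sqrt p|>y]\le2e^{-sy^2}$. This follows from Chernoff's bound and $\mathrm{kl}(a,p)\ge(\sqrt a-\sqrt p)^2$.

**Fact 3** ([23], with the standard occurrence reduction of [24]). There are $\gamma>0$ and a polynomial-time map from 3SAT formulas of size $s$ to CNF formulas with the following properties. The numbers of variables and clauses sum to $m\le s\cdot\mathrm{polylog}\,s$. Clauses have at most three literals, and variables occur at most three times. Satisfiable formulas remain satisfiable. For an unsatisfiable input, every assignment violates at least $\gamma m$ clauses.

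By sparsification [25], the randomized ETH excludes bounded-error algorithms that decide 3SAT formulas with $s$ clauses in time $2^{o(s)}$.

### B. Proof of Lemma 1

Each first partial derivative of $f=f_{j,o}$ is a difference of two conditional expected rewards, so it lies in $[-1,1]$. Likewise, each second partial derivative lies in $[-2,2]$. It follows that $u_p\in[-\frac12,\frac32]^d$ and $0\le\psi_g\le\frac54$.

The Hessian has operator norm at most $2kd=2\beta$. Taylor's theorem and completing the square give, for all $a\in\Delta^\ell$,

$$f(a)\ge f(b)+\langle\nabla f(b),a-b\rangle-\beta\|a-b\|^2=\psi_g-\beta\sum_p\|a_p-u_p\|^2,\tag{5}$$

with equality at $a=b$.

(a) For a 0/1 vector $x$, the constraints on $\pi$ describe a bipartite matching polytope between channels and ports. Different offers of one channel give parallel edges. An integral optimal plan therefore exists and can be found in polynomial time. It gives every port a distinct channel and a point of that channel's set. Summing (5) over the selected requests proves the claim.

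(b) Take an optimal solution. For each user, select the request whose mode and tuple $b$ are those of that solution. Serve each port with the offer that the solution uses there. Equality in (5) gives value OPT, which proves the basic case.

For $q=2$, rematch the same offers and ports in sorted order. This does not increase the sum of squared distances. Along the sorted matching, the interval containing the offer and the interval containing the port both move only to the right. There are $3R$ intervals, so at most $6R$ pairs occur. Use these as the bins and label the ports accordingly. All group totals are integers, so the resulting point is feasible. ∎

### C. Proof of Lemma 2

Let $\pi$ be an optimal plan for $x$, and let $\pi_B$ be its restriction to the ports of bin $B$. We suppress the channel index of an offer.

Every offer used by $\pi_B$ may serve every port of $B$. Hence $\pi_B$ is an optimal transport plan between its own marginals. By linear programming duality, there are numbers $y_B(a)$ and $w(e)$ such that

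$$\sigma(a,e):=\|a-u_e\|^2-y_B(a)-w(e)\ge0$$

for these offers and ports, with equality on the support of $\pi_B$.

Set $c_g=\psi_g-\beta\sum_{e\in g}w(e)$ on the support of $x$, and $c_g=0$ elsewhere. Let $\nu_e$ be the distribution of $a+u_e$ when $a$ is drawn from $\pi(\cdot,e)/x_{g(e)}$. It is supported in $Q_B$.

Given $z$, form $\pi'_B$ by multiplying the shipments to each port $e$ by $z_{g(e)}/x_{g(e)}$. The images of $\pi_B$ and $\pi'_B$ under $(a,e)\mapsto a+u_e$ are $\nu_B(x)$ and $\nu_B(z)$. Lift an optimal coupling of these images to a coupling $\Gamma_B$ of $\pi_B$ and $\pi'_B$. This is a measure on pairs $((a,e),(a',e'))$.

For each such pair, ship the corresponding mass from $a$ to $e'$. Every offer ships exactly as much as before, and every port $e'$ receives $z_{g(e')}$. The resulting plan is therefore feasible for $z$. In bin $B$, its cost minus the cost of $\pi_B$ equals

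$$\sum_{e\in B}w(e)\,(z_{g(e)}-x_{g(e)})+\int\sigma(a,e')\,d\Gamma_B.$$

Both $(a,e)$ and $(a',e')$ lie in the support of $\pi_B$, so $\sigma(a,e)=\sigma(a',e')=0$. Consequently,

$$\sigma(a,e')\le\sigma(a,e')+\sigma(a',e)=2\langle a-a',u_e-u_{e'}\rangle\le\tfrac12\|(a+u_e)-(a'+u_{e'})\|^2.$$

The integral is thus at most $\frac12W^2(\nu_B(x),\nu_B(z))$. Summing over bins and substituting in (2) proves (3). ∎

### D. Proof of Lemma 3

The cells are nested, and protected totals are only ever dropped. Hence $x^{(h+1)}$ is feasible at level $h$, and $c\cdot x^{(0)}\ge c\cdot x$. Every linear program in the procedure uses only the initial data and coordinates fixed to 0 or 1, so all encoding lengths remain polynomial. Zero coordinates stay zero and bin weights are preserved, so Lemma 2 applies to $z=x^{(0)}$.

*The loss.* Let $E_h$ be the sum, over all bins and their level-$h$ cells, of the absolute difference between the masses of $\nu_B(x)$ and $\nu_B(z)$. The vector $x^{(h)}$ has the same level-$h$ masses as $x$. It differs from $z$ in at most $s_h$ coordinates, by at most one in each. Therefore $E_h\le ks_h$, and $E_0=0$.

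Match as much mass as possible inside the level-$H$ cells, then inside the level-$(H-1)$ cells, and so on. The total mass is at most $km$. The mass left unmatched after level $h$ is $E_h/2$. Thus

$$\sum_BW^2(\nu_B(x),\nu_B(z))\le D^24^{-H}km+\sum_{h=1}^HD^24^{-(h-1)}\frac{E_h}2 .$$

Together with (3), this proves (4).

*The number of fractional coordinates.* Consider the perturbations of $x^{(h)}$ that are supported on its fractional coordinates and preserve the protected totals. They form a linear space of dimension at most $J_h$. Otherwise, a nonzero perturbation would also preserve all cell masses, and $x^{(h)}$ would not be a vertex.

Suppose only one family of totals is protected. These are integer totals of disjoint sets, so any set with a fractional coordinate has at least two. The dimension is then at least $s_h/2$.

Suppose both families are protected, and consider a class with $t\ge1$ fractional requests. View them as the edges of a bipartite multigraph between users and groups, and discard isolated vertices. Every vertex has degree at least two, so the graph contains a cycle. Alternating signs along it give a nonzero perturbation. Moreover, the graph has at most $t/2$ user vertices and $N$ group vertices. The class therefore contributes dimension at least

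$$\max\{1,\ t/2-N\}\ge t/(2N+2).$$

Different classes share no users or groups. Summing over them gives $s_h\le(2N+2)J_h$. ∎

### E. Proof of Theorem 1

For $q\ge3$, use Theorem 2(a). For $q=2$, use Theorem 2(b) with $\eta=(\log_2T)^{-1/C}$. Since $|\mathcal G|\le(nT+1)^d$, the learner is efficient, and its oracle loses $O(\omega)$ per call.

*Confidence sets.* The decision to probe a channel depends only on the past and on other channels. Its successive observations are therefore independent with distribution $\mu_i$. By Fact 2 and a union bound, with probability at least $1-1/(mT)$,

$$|\sqrt{\hat\mu_i(s)}-\sqrt{\mu_i(s)}|\le2\sqrt{\iota/T_i}$$

for all channels, states and rounds. The failure event contributes at most one to the regret, so assume these inequalities hold.

A grid point within $1/(nT)$ of $\mu_i$ in every probability then belongs to $C_i$. Replacing all $\mu_i$ by these points changes the reward of any action by at most $q/T$. Hence

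$$\max_Sr(S;\mu)-r(S_t;\mu)\le r(S_t;\tilde\mu)-r(S_t;\mu)+O(\omega)+q/T.\tag{6}$$

Also, $|\sqrt{\tilde\mu_i(s)}-\sqrt{\mu_i(s)}|\le5\sqrt{\iota/T_i}$, which implies

$$|\tilde\mu_i(s)-\mu_i(s)|\le10\sqrt{\mu_i(s)\iota/T_i}+25\iota/T_i.\tag{7}$$

*One user.* Fix a round and a user. For an internal node $v$ of its tree, let $i(v)$ be the channel probed there, and let $P_v$ be the probability of reaching $v$ under $\mu$. Let $U$ assign to every node the expected final reward from that node under $\tilde\mu$.

Let $\bar U_v$ and $\mathrm{Var}_v$ be the mean and variance of $U$ at a child of $v$ drawn according to $\mu_{i(v)}$. Put

$$\xi_v=U(v)-\bar U_v,\qquad A=\sum_vP_v|\xi_v|,\qquad Z=q\iota\sum_v\frac{P_v}{T_{i(v)}}.$$

By telescoping, the user's reward is overestimated by $\sum_vP_v\xi_v\le A$. We also have

$$\mathrm{Var}_v\le\mathbb E[U(\text{child})^2]-U(v)^2+2|\xi_v|,$$

so a second telescoping sum gives $\sum_vP_v\mathrm{Var}_v\le1+2A$.

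Center the children's values at $\bar U_v$ and apply (7). By Cauchy–Schwarz,

$$|\xi_v|\le10\sqrt{q\iota\,\mathrm{Var}_v/T_{i(v)}}+25q\iota/T_{i(v)}.$$

Summing gives $A\le10\sqrt{Z(1+2A)}+25Z$, and therefore $A\le20\sqrt Z+250Z$.

*Summation.* The sum of $P_v$ over the nodes that probe channel $i$ is the conditional probability that $i$ is probed. Summing over rounds and users, a harmonic series gives

$$\mathbb E\sum_{t,j}Z_{t,j}\le q\iota n(2+\ln T).$$

By Cauchy–Schwarz, $\mathbb E\sum_{t,j}\sqrt{Z_{t,j}}\le\sqrt{mT\,q\iota n(2+\ln T)}$. Substituting in (6) proves the theorem. ∎

### F. Proofs of Theorem 3 and Proposition 1

*Construction.* Take a formula from Fact 3. Create one user for each variable and each clause, and one channel for each literal occurrence. Thus $n\le3m$. Set $K=n$.

Give the channels distinct distributions $\mu_i$ on a dyadic grid in $\Delta$, at pairwise distance at least $\lambda=\Omega(m^{-1/d})$, with $\lambda\le1$. Define the affine functions

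$$h_i(a)=1+2\langle\mu_i,a\rangle-\|\mu_i\|^2=1+\|a\|^2-\|a-\mu_i\|^2.$$

They take values in $[0,3]$ on $\Delta$.

Every non-idle mode *wants* a set of at most three channels and has one list position for each. It probes all positions. Its reward is one tenth of $1+\sum_i h_i(X)$, where the sum is over the wanted channels and $X$ is the vertex of $\Delta$ representing the state found in the position for $i$. This reward lies in $[0,1]$.

A variable has two modes, one for each truth value. Each wants the occurrences that this value makes false. A clause has one mode for each nonempty subset of its occurrences. Hence $k=3$ and $M=7$ suffice.

*The gap.* Put $\Theta=\frac1{10}\big(m+\sum_i(1+\|\mu_i\|^2)\big)$. For every action,

$$10\,(\Theta-r(S;\mu))=\#\{\text{idle users}\}+\sum_{i\text{ unused}}(1+\|\mu_i\|^2)+\sum_{\text{positions}}\|\mu_{\text{received}}-\mu_{\text{wanted}}\|^2.$$

If the formula is satisfiable, give the false occurrences to their variables and the true occurrences to their clauses. This action has value $\Theta$.

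Suppose the formula is unsatisfiable. Call a user *bad* if it is idle or if some position holds a channel other than the wanted one. Read an assignment from the modes of the variable users, choosing arbitrarily for idle ones.

If neither a clause nor any of its variables is bad, the clause holds an occurrence that the corresponding variable does not want. That literal is true. Each bad user affects at most three clauses, so at least $\gamma m/3$ users are bad. Every action therefore has value at most $\Theta-G$, where

$$G=\gamma m\lambda^2/30=\Omega(m^{1-2/d}).$$

*Simulation.* Run the learner on simulated channels, and accept if it ever plays an action of value greater than $\Theta-G$. An unsatisfiable formula is never accepted. A satisfiable formula is rejected with probability at most $\mathrm{Reg}(T)/(GT)$, by Markov's inequality.

For (a), choose $c_q$ so that $c_qm^{1-2/d}\le G/4$. A sufficiently large polynomial $T$ makes the rejection probability at most $1/2$. Then NP = RP.

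For (b), we may assume $\delta\le1/2$. Here $G=\Omega(1/m)$. Take $T=2^{\lceil m^{1-\delta/2}\rceil}$. Then $(\log_2T)^{1+\delta}\ge m^{1+\delta/4}$, so the assumed regret is $o(GT)$. The simulation takes time $2^{O(m^{1-\delta/2})}=2^{o(s)}$, contradicting the randomized ETH. ∎

*Proposition 1.* The 3-PARTITION problem is NP-hard for $3m$ integers $s_i\in(B/4,B/2)$ with sum $mB$ and $B\le\mathrm{poly}(m)$ [26]. Set $\mu_i=1-e^{-s_i/B}$ and $K=3m$.

Any allocation can be completed to three channels per user without lowering its reward. The loads $y_j$ then have mean one and are at most $3/2$. By Taylor's theorem, the expected number of unserved users satisfies

$$\sum_je^{-y_j}\ge\frac me+\frac1{10}\sum_j(y_j-1)^2.$$

A valid partition attains $m/e$. If none exists, every allocation leaves at least $m/e+1/(10B^2)$ users unserved in expectation. Rounding the $\mu_i$ to $O(\log(mB))$ bits preserves a gap of this order. The same simulation with polynomial $T$ then gives NP = RP. ∎

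## REFERENCES

[1] X. Liu, J. Zuo, H. Xie, C. Joe-Wong, J. C. S. Lui, "Variance-adaptive algorithm for probabilistic maximum coverage bandits with general feedback," INFOCOM, 2023.

[2] J. Zuo, X. Zhang, C. Joe-Wong, "Observe before play: Multi-armed bandit with pre-observations," AAAI, 2020.

[3] W. Chen, Y. Wang, Y. Yuan, "Combinatorial multi-armed bandit: General framework and applications," ICML, 2013.

[4] Q. Wang, W. Chen, "Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications," NeurIPS, 2017.

[5] N. Merlis, S. Mannor, "Batch-size independent regret bounds for the combinatorial multi-armed bandit problem," COLT, 2019.

[6] X. Liu et al., "Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms," NeurIPS, 2022.

[7] A. Agarwal, R. Ghuge, V. Nagarajan, Z. Zhuo, "Semi-bandit learning for monotone stochastic optimization," arXiv:2312.15427.

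[8] T. Hu, R. Ghuge, "Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback," arXiv:2610.17320.

[9] M. G. Azar, I. Osband, R. Munos, "Minimax regret bounds for reinforcement learning," ICML, 2017.

[10] T. Lattimore, B. Kveton, S. Li, C. Szepesvári, "TopRank: A practical algorithm for online stochastic ranking," NeurIPS, 2018.

[11] S. Arroues-Paykin, E. Boursier, V. Perchet, "Approximating optimal policies in heterogeneous asynchronous multi-player bandits," arXiv:2610.18514.

[12] N. Alon, Y. Azar, G. Woeginger, T. Yadid, "Approximation schemes for scheduling on parallel machines," J. Scheduling, 1998.

[13] L. Chen, L. Tao, J. Verschae, "Tight running times for minimum $\ell_q$-norm load balancing: Beyond exponential dependencies on $1/\epsilon$," arXiv:2107.06261.

[14] M. Buchem, L. Rohwedder, T. Vredeveld, A. Wiese, "Additive approximation schemes for load balancing problems," arXiv:2007.09333.

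[15] K. Jansen, F. Ohnesorge, B. Schumacher, "A constructive FPT algorithm for integer cone optimization with convex costs," arXiv:2609.31328.

[16] OpenAI, "Additive hardness and unbounded configuration gaps in bin packing," preprint, 2026.

[17] N. Karmarkar, R. M. Karp, "An efficient approximation scheme for the one-dimensional bin-packing problem," FOCS, 1982.

[18] J.-P. Aubin, I. Ekeland, "Estimates of the duality gap in nonconvex optimization," Math. Oper. Res., 1976.

[19] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," Duke Math. J., 1962.

[20] M. Ajtai, J. Komlós, G. Tusnády, "On optimal matchings," Combinatorica, 1984.

[21] S. Dereich, M. Scheutzow, R. Schottstedt, "Constructive quantization: Approximation by empirical measures," Ann. Inst. H. Poincaré Probab. Statist., 2013.

[22] H. W. Lenstra, "Integer programming with a fixed number of variables," Math. Oper. Res., 1983.

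[23] I. Dinur, "The PCP theorem by gap amplification," J. ACM, 2007.

[24] C. Papadimitriou, M. Yannakakis, "Optimization, approximation, and complexity classes," J. Comput. Syst. Sci., 1991.

[25] R. Impagliazzo, R. Paturi, F. Zane, "Which problems have strongly exponential complexity?" J. Comput. Syst. Sci., 2001.

[26] M. R. Garey, D. S. Johnson, *Computers and Intractability*, Freeman, 1979.
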